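# The Exact Worst Case of Gradient Flow Over a Probability Simplex

Claude

*Autonomous unpublished manuscript*

**Abstract.** Started at the uniform vector, the Cauchy-Simplex flow of Chok and Vasil minimizes a convex function over the $n$-point probability simplex with error at most $\log(n)/T$. We determine how far this bound can be improved. Fix $n\ge3$ and consider convex functions whose gradient is bounded by one and is 1-Lipschitz. As $T\to\infty$, the worst-case error is
$$\frac1T\left(\log n-\frac{\ell_n^2+o(1)}{\log T}\right),$$
where $\ell_n$ is the length of an explicit path on a sphere. The same expansion, with $1/(\eta T)$ in front, holds for the discrete Cauchy-Simplex with fixed learning rate $\eta\le1/6$ and for exponentiated gradient descent with fixed $\eta\le1$. Without the normalization, and again for $n\ge3$, we find the exact worst case of the flow for every interior starting point and every minimizer. It depends only on their relative entropy and on the smallest non-zero weight of the minimizer. Finally, we show that the classical Bregman bound for mirror flow is exact on every convex body of dimension at least two, for every continuous mirror map that is smooth and non-degenerate inside the body and steep at its boundary.

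**Keywords:** Simplex, Gradient Flow, Exponentiated Gradient, Lower Bounds, Relative Entropy

## 1. Introduction

Fitting a mixture, choosing a portfolio and projecting onto a convex hull all ask for the best weighting of $n$ objects. Each is a problem of the form
$$\min_{w\in\Delta^n}f(w),\qquad \Delta^n=\Big\{w\in\mathbb R^n\ \Big|\ \sum_iw_i=1,\ w_i\ge0\Big\},$$
with $f$ convex. Chok and Vasil (2025) write the weights as squared coordinates on a sphere and run gradient descent there. This gives the Cauchy-Simplex flow
$$\dot w_i=-w_i\big(\nabla_if(w)-w\cdot\nabla f(w)\big).\tag{1}$$
From the uniform vector $\bar w=(1/n,\dots,1/n)$, they prove that
$$f(w^T)-\min_{\Delta^n}f\le\frac{\log n}{T}.\tag{2}$$

There are good reasons to expect slack in (2). The corresponding argument for Euclidean gradient descent loses a factor of two. On the simplex, linear objectives attain less than half of the bound when $3\le n\le 10$.

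We show that the constant $\log n$ is nevertheless exact for every $n\ge3$. When the size of the gradient is limited, a small improvement is possible, and we find its leading term. The upper bounds come from the geometry of the sphere. The lower bounds come from functions that move the flow a long way while its relative entropy to the minimizer barely changes.

Section 2 reviews earlier bounds, and Section 3 states our results. Sections 4 and 5 prove the upper and lower bounds for the flow. Section 6 treats other mirror maps, and Section 7 applies the construction to the practice of rounding small weights to zero. The discrete schemes are analyzed in the appendix.

## 2. Previous Works

*Upper bounds.* Equation (1) is the replicator equation, whose link to the sphere is classical (Akin, 1979). It is also the mirror flow of the entropy, and bounds of the form (2) hold for general Hessian flows (Alvarez et al., 2004). Exponentiated gradient descent (Kivinen and Warmuth, 1997) satisfies the discrete analogue on smooth functions (Bauschke et al., 2017; Lu et al., 2018). The Euler discretization of (1) is a Hessian barrier algorithm in the sense of Bomze et al. (2019).

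*Exact worst cases.* Drori and Teboulle (2014) showed that Euclidean gradient descent with step $1/L$, started at distance $r$ from a minimizer, has worst-case error $Lr^2/(4T+2)$. This is about half of the textbook bound. The closest result to ours is that of Dragomir et al. (2022). They show that the textbook bound for Bregman gradient descent is exact when the mirror map is chosen as part of the hard instance. Dragomir (2021) also studies the entropic case by computer-aided methods. In our results the mirror map, the dimension and the starting point are all fixed in advance.

*Lower bounds on the simplex.* For linear objectives, (1) follows the entropic regularization path. This gives the order $\log(n)/T$ (see Weed, 2018), but not the constant in any fixed dimension. Aguirre and Ostrovskii (2026) rule out acceleration for functions that are smooth relative to the entropy. Their result concerns all first-order methods and the order of the rate, whereas ours concerns specific methods and exact constants.

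*Spiraling trajectories.* Convex functions with rotating level sets are a known source of counterexamples (Daniilidis et al., 2010; Bolte and Pauwels, 2022). We use this idea quantitatively, by measuring how much relative entropy a rotation costs.

## 3. The Main Results

Let $\mathcal F$ be the set of convex functions on $\mathbb R^n$ with Lipschitz gradient. Let $\mathcal F_1\subset\mathcal F$ consist of those with
$$\|\nabla f\|_\infty\le1\ \text{ on }\Delta^n,\qquad \|\nabla f(v)-\nabla f(w)\|_\infty\le\|v-w\|_1\ \text{ on }\mathbb R^n.$$
Define
$$\ell_n=2\sqrt{1-\tfrac1n}\,\arcsin\frac1{\sqrt{n-1}}+2\arccos\frac1{\sqrt n}.$$
Thus $\ell_3\approx3.193$, and $\ell_n\to\pi$ as $n\to\infty$.

**Theorem 1.** *Fix $n\ge3$ and run the flow (1) from $\bar w$. As $T\to\infty$,*
$$\sup_{f\in\mathcal F_1}\Big(f(w^T)-\min_{\Delta^n}f\Big)=\frac1T\left(\log n-\frac{\ell_n^2+o(1)}{\log T}\right).$$

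With $g^t=\nabla f(w^t)$, the discrete Cauchy-Simplex (CS) and exponentiated gradient descent (EGD) are
$$w_i^{t+1}=w_i^t\big(1-\eta(g_i^t-w^t\cdot g^t)\big)\qquad\text{and}\qquad w_i^{t+1}\propto w_i^te^{-\eta g_i^t}.$$

**Theorem 2.** *Fix $n\ge3$. Run CS with a fixed $\eta\in(0,1/6]$, or EGD with a fixed $\eta\in(0,1]$, from $\bar w$. As $T\to\infty$,*
$$\sup_{f\in\mathcal F_1}\Big(f(w^T)-\min_{\Delta^n}f\Big)=\frac1{\eta T}\left(\log n-\frac{\ell_n^2+o(1)}{\log T}\right).$$

Our third result prescribes both the start and the minimizer. Write $D(u|w)=\sum_{u_i>0}u_i\log(u_i/w_i)$ and $\operatorname{logit}q=\log\frac q{1-q}$. For $0<\delta\le1$, the function
$$k(p)=\delta\log\frac\delta p+(1-\delta)\log\frac{1-\delta}{1-p}$$
decreases from $\infty$ to $0$ on $(0,\delta)$. Its second term is omitted when $\delta=1$. For $R>0$, set
$$\Lambda(\delta,R)=\sup_{p<q<\delta}\,(\delta-q)(\operatorname{logit}q-\operatorname{logit}p),\qquad\text{where }k(p)=R.$$

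**Theorem 3.** *Let $n\ge3$, $w^0\in\operatorname{relint}(\Delta^n)$ and $u\in\Delta^n\setminus\{w^0\}$. Let $\delta$ be the smallest non-zero entry of $u$. For every $T>0$, the flow (1) satisfies*
$$\sup\Big\{f(w^T)-f(u)\ \Big|\ f\in\mathcal F,\ u\in\arg\min_{\Delta^n}f\Big\}=\frac{\Lambda\big(\delta,D(u|w^0)\big)}T.$$

For fixed $\delta<1$, a Taylor expansion gives $\Lambda(\delta,R)\sim R/2$ as $R\to0$, which recovers the Euclidean factor of two. The factor disappears as $\delta\to0$. Indeed, $k(p)=R$ implies $\delta\log(\delta/p)\ge R$, and the choice $q=\delta^2$ gives
$$\Lambda(\delta,R)\ge(1-\delta)\big(R-\delta\log(1/\delta)\big).$$
Taking $u=(1-\delta,\delta,0,\dots,0)$ and letting $\delta\to0$ proves the following.

**Corollary 4.** *For every $n\ge3$ and $T>0$, the supremum over $\mathcal F$ of the left side of (2) equals $\log(n)/T$.*

**Remark 5.** A linear objective has a vertex minimizer, so its constant is at most $\Lambda(1,\log n)$. This is about $0.463$ for $n=3$ and $1.101$ for $n=10$, against $\log3\approx1.099$ and $\log10\approx2.303$.

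The assumption $n\ge3$ is needed. For $n=2$, suppose that $q=w_1$ increases from $1/2$. The slope $\sigma=\nabla_2f-\nabla_1f$ equals $\frac d{dt}\operatorname{logit}q$ and is non-increasing by convexity. The error is therefore at most $\sigma_T(1-q_T)\le(1-q_T)\operatorname{logit}(q_T)/T<0.28/T$.

### 3.1 Motivating Derivation

For a minimizer $u$, we use the notation
$$\phi_t=f(w^t)-f(u),\qquad D_t=D(u|w^t),\qquad J_t=\nabla f(w^t)\cdot(w^t-u),$$
and $V_t=\operatorname{Var}[\nabla f(w^t)\,|\,w^t]$, where $\operatorname{Var}[g|w]=\sum_iw_i(g_i-w\cdot g)^2$. As in Chok and Vasil (2025), differentiation and convexity give
$$\dot\phi_t=-V_t,\qquad\dot D_t=-J_t\le-\phi_t.\tag{3}$$
Integrating by parts,
$$T\phi_T+D_T+\int_0^TtV_t\,dt\le D_0.\tag{4}$$

The following informal picture guides the proofs. For (2) to be nearly tight, $u$ must be close to a vertex. The flow must approach $u$ long before time $T$, yet keep $D_t$ near $\log n$ on the way. Both are possible when $u$ has a small positive entry $\delta$. Pushing the matching weight down to about $n^{-1/\delta}$ stores all of the relative entropy in that one coordinate.

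The flow should therefore travel first to a face of the simplex and then along the face to the vertex. The shortest such route has length $\ell_n$. Since the speed is $\sqrt{V_t}$, the integral in (4) is smallest when the route is covered at constant speed in $\log t$. Its value is then about $\ell_n^2/\log T$.

### 3.2 On the Learning Rate

The discrete rate stated by Chok and Vasil (2025) assumes that
$$\gamma^{-2}\log\frac{e^{-\gamma}}{1-\gamma}\le\frac{V_t}{2\max_i(g_i^t-w^t\cdot g^t)^2},$$
where $\gamma\in(0,1)$ is the step as a fraction of the largest feasible one. The left side is $\frac12+\frac\gamma3+\cdots$, and the right side is at most $\frac12$, so the condition cannot be met. The appendix therefore proves the upper bound for CS directly.

## 4. Convergence Proof

### 4.1 A Prescribed Minimizer

We first compare two divergences by the interpolation method for moment problems (Karlin and Studden, 1966).

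**Lemma 6.** *Let $\delta$ be the smallest non-zero entry of $u\in\Delta^n$, and let $w\ne u$ be interior. If $D(u|w)=k(p)$ with $0<p<\delta$, then*
$$\sum_i\frac{(w_i-u_i)^2}{w_i}\le\frac{(\delta-p)^2}{p(1-p)}.$$

*Proof.* If $u=e_i$, then $p=w_i$ and equality holds. Otherwise put $z_i=w_i/u_i$ on the support of $u$, so that $\sum u_iz_i\le1$. Let $\alpha=p/\delta$ and $\beta=(1-p)/(1-\delta)$.

If $z_i<1$, Jensen's inequality with weights $(u_j-\delta\mathbf 1_{j=i})/(1-\delta)$ gives
$$D(u|w)\ge-\delta\log z_i-(1-\delta)\log\frac{1-\delta z_i}{1-\delta}=k(\delta z_i).$$
Hence $z_i\ge\alpha$ for every $i$ in the support.

Choose $c_0,c_1,c_2$ so that $P(z)=1/z-c_0-c_1z-c_2\log z$ satisfies $P(\alpha)=P(\beta)=P'(\beta)=0$. This linear system is non-singular by Rolle's theorem. The polynomial $-z^2P'(z)=c_1z^2+c_2z+1$ vanishes at $\beta$ and at a point of $(\alpha,\beta)$. It follows that $c_1>0$ and that $P\le0$ on $[\alpha,\infty)$. Therefore
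$$\sum_i\frac{u_i^2}{w_i}\le c_0+c_1-c_2k(p)=\frac\delta\alpha+\frac{1-\delta}\beta,$$
where the equality is $\delta P(\alpha)+(1-\delta)P(\beta)=0$. Subtracting one from both sides gives the claim. ∎

*Proof of the upper bound in Theorem 3.* We may assume $\phi_T>0$. Define $p_t$ by $k(p_t)=D_t$. Since $k'(p)=-(\delta-p)/(p(1-p))$, equation (3) gives
$$\frac d{dt}\operatorname{logit}p_t=\frac{J_t}{\delta-p_t}\ge\frac{\phi_t}{\delta-p_t}.\tag{5}$$
By the Cauchy–Schwarz inequality and Lemma 6,
$$-\dot\phi_t=V_t\ge J_t^2\,\frac{p_t(1-p_t)}{(\delta-p_t)^2}=\frac{J_t\,\dot p_t}{\delta-p_t}\ge\frac{\phi_t\,\dot p_t}{\delta-p_t}.$$
Thus $\phi_t/(\delta-p_t)$ is non-increasing. Integrating (5) now yields
$$T\phi_T\le(\delta-p_T)(\operatorname{logit}p_T-\operatorname{logit}p_0)\le\Lambda(\delta,D_0).\qquad∎$$

### 4.2 The Second-Order Term

The *length* of a path in the simplex is $\int(\sum_i\dot w_i^2/w_i)^{1/2}dt$. This is twice the Euclidean length of the path $\sqrt w$ on the unit sphere. Along the flow, it equals $\int\sqrt{V_t}\,dt$.

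**Lemma 7.** *Let $n\ge3$ and $u^j\to e_1$ in $\Delta^n$. Let $\gamma^j$ be interior paths that start at $\bar w$ and whose endpoints tend to $e_1$. If $D(u^j|\cdot)\to\log n$ uniformly along $\gamma^j$, then $\liminf_j\operatorname{length}(\gamma^j)\ge\ell_n$.*

*Proof.* We may assume that the lengths converge to a finite limit. Parametrize $\sqrt{\gamma^j}$ at constant speed on $[0,1]$. By the Arzelà–Ascoli theorem, a subsequence converges uniformly to a path $\psi$ from $\sqrt{\bar w}$ to $e_1$. Length is lower semicontinuous, so it suffices to show that $\psi$ has Euclidean length at least $\ell_n/2$.

Wherever all coordinates of $\psi$ are positive, $D(u^j|\gamma^j)\to-\log\psi_1^2$. Hence $\psi_1=n^{-1/2}$ until some coordinate first vanishes. During this stage, $(\psi_2,\dots,\psi_n)$ moves on a sphere of radius $\sqrt{1-1/n}$, from the diagonal to a coordinate hyperplane. It therefore covers an angle of at least $\arcsin(1/\sqrt{n-1})$. The remaining spherical distance to $e_1$ is $\arccos(1/\sqrt n)$. ∎

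*Proof of the upper bound in Theorem 1.* Take a sequence $T\to\infty$ and functions in $\mathcal F_1$ for which $E=\log n-T\phi_T$ is $O(1/\log T)$. We must show that $\liminf E\log T\ge\ell_n^2$. With $H$ the Shannon entropy, (4) reads
$$H(u)+D_T+\int_0^TtV_t\,dt\le E.$$
After passing to a subsequence and relabeling, $u\to e_1$. By Pinsker's inequality, $w^T\to e_1$ as well.

By Cauchy–Schwarz, the length traveled during $[s,T]$ is at most $\sqrt{E\log(T/s)}$. Since $V_t\le1$, the length traveled during $[0,s]$ is at most $s$. Taking $s=1/\log T$ bounds the total length by $\sqrt{E\log T}+o(1)$.

Now put $t_1=T/\log T$. The length traveled after $t_1$ tends to zero, so $w^{t_1}\to e_1$. For $t\le t_1$,
$$\log n\ge D_t\ge(T-t)\phi_T\ge\log n-o(1).$$
Lemma 7 applies to the trajectories on $[0,t_1]$ and gives the claim. ∎

## 5. Worst-Case Functions

Both constructions start from a convex function $N$ that is positively homogeneous of degree one in $w-u$. Along its flow, $\dot D_t=-N$ and $\dot N=-V_t$. If $V_t$ is much larger than $N^2$, the objective can fall by a large factor while $D_t$ hardly changes.

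Below, $K$ is a large parameter, and $c,C$ are positive constants that do not depend on $K$.

### 5.1 A Prescribed Minimizer

**Proposition 8.** *Let $u\in\Delta^n$, and let $w^0,v$ be interior points with $D(u|v)<D(u|w^0)$. Suppose that $v-u$ and $w^0-u$ are linearly independent. Put $v_r=u+r(v-u)$ and fix $s\in(0,1)$ and $T>0$. There is a sequence in $\mathcal F$, each member having $u$ as its unique minimizer on $\Delta^n$, along which*
$$\liminf\,T\phi_T\ge(v_s-u)\cdot(\log v-\log v_s).\tag{6}$$
*Moreover, the distance from $v_s$ to the trajectory tends to zero.*

*Proof.* **The function.** Give the tangent space of the simplex an inner product in which $d=v-u$ and $d'=w^0-u$ are orthonormal. For an integer $K$, let
$$y_j=2^{-j}\Big(\big(1-\tfrac jK\big)d+\tfrac jKd'\Big),\qquad Q=\operatorname{conv}\{0,y_0,\dots,y_K\}.$$
Let $N$ be the gauge of the closed $\tau$-neighborhood of $Q$, where $\tau=2^{-K}/K$. Then $N(d')\le2^K$ and $N(x)\ge|x|/2$.

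For $x\ne0$, write $x/N(x)=y+\tau\nu$, where $y$ is the nearest point of $Q$ and $\nu$ is the outer unit normal. Then
$$\nabla N(x)=\frac{\nu}{\zeta+\tau},\qquad\zeta=\langle\nu,y\rangle=\max_Q\langle\nu,\cdot\rangle\ge0.$$
In particular, $\nabla N$ is locally Lipschitz away from zero.

Write $y=\sum_j\theta_jy_j$ with $\theta_j\ge0$ and $\sum_j\theta_j\le1$. Suppose that $\zeta>0$. Then $\sum_j\theta_j=1$, and $\langle\nu,y_j\rangle=\zeta$ whenever $\theta_j>0$. For such $j\ge1$,
$$\zeta\ge\langle\nu,y_{j-1}\rangle\ge2\zeta-2^{1-j}\sqrt2/K.$$
Multiply by $\theta_j$, sum, and use $\sum_j\theta_j2^{-j}=\langle y,d+d'\rangle\le\sqrt2|y|$. This gives
$$(1-\theta_0)\zeta\le4|y|/K,$$
which also holds when $\zeta=0$.

Now let $x=w-u\neq0$ with $w\in\Delta^n$ and $N(x)\le2^K$. Then $N(x)\tau\le1/K$. Hence $x$ lies within $1/K$ of the cone spanned by $d$ and $d'$, and $N(x)|y|\le C$. According to whether $1-\theta_0\ge K^{-1/4}$ or not, we obtain
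$$|\nabla N(x)|\ge cK^{3/4}N(x)\qquad\text{or}\qquad|x-N(x)d|\le CK^{-1/4}.\tag{7}$$

**The trajectory.** Put $D_*=D(u|v_s)$, and run the flow of $N(w-u)$ until $D_t=D_*/2$. During this time $|w-u|\ge c$, so $c\le N\le2^K$. Since $\dot D_t=-N$, the stopping time is finite.

The trajectory stays in a compact subset of the interior that does not depend on $K$. Coordinates in the support of $u$ are bounded below because $D_t\le D_0$. The others are bounded below because they are positive in both $d$ and $d'$, while $w-u$ is close to their cone and away from zero. Consequently $V_t\ge c|\nabla N|^2$.

Regard $N$ as a non-decreasing function of $D=D_t$. It satisfies $d\log N/dD=V_t/N^2$, and $\log N$ varies by at most $CK$ in total. The first alternative of (7) therefore holds only on a set of $D$ of measure $O(K^{-1/2})$. Outside that set, $w=v_N+o(1)$ uniformly.

Let $\xi(r)=d\cdot\log v_r$. Then $\frac d{dr}D(u|v_r)=r\xi'(r)>0$. Denote the inverse of $r\mapsto D(u|v_r)$ by $r(D)$. We have shown that $N\to r(D)$ in measure on $(D_*/2,D(u|v))$. By monotonicity, the convergence is pointwise. The distance from $v_s$ to the trajectory also tends to zero.

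At the time $T_K$ when $D_t=D_*$, we thus have $N\to s$. By Fatou's lemma,
$$\liminf T_K\ge\int_{D_*}^{D(u|v)}\frac{dD}{r(D)}=\xi(1)-\xi(s).$$
The product $s(\xi(1)-\xi(s))$ is the right side of (6).

**Smoothing.** Replace $N$ by $KN^2/2$ where $N\le1/K$, and by $N-1/(2K)$ elsewhere. The result is convex, has Lipschitz gradient, and generates the same trajectory up to the stopping time. Extend it to $\mathbb R^n$ by projection onto the affine hull of $\Delta^n$, and multiply it by $T_K/T$. ∎

*Proof of the lower bound in Theorem 3.* If $u=e_i$, take $f=-\kappa w_i$ with $\kappa>0$. Then $\operatorname{logit}w_i^t$ grows at rate $\kappa$, and optimizing over $\kappa$ gives $\Lambda(1,D_0)$.

Otherwise, choose $i$ with $u_i=\delta$ and put
$$w(q)=qe_i+\frac{1-q}{1-\delta}(u-\delta e_i),\qquad\text{so that}\quad D(u|w(q))=k(q).$$
Let $k(p)=D_0$ and $p<p'<q<\delta$. Since $n\ge3$, the point $w(p')$ is a limit of points $v$ that satisfy the hypotheses of Proposition 8. Take $s=(\delta-q)/(\delta-p')$. Each coordinate $j$ outside the support of $u$ contributes $sv_j\log(1/s)\to0$ to (6). The right side of (6) therefore tends to $(\delta-q)(\operatorname{logit}q-\operatorname{logit}p')$. Let $p'\to p$ and optimize over $q$. ∎

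### 5.2 The Second-Order Term

We now need the exact cost of the rotation. Fix $n\ge3$ and set
$$\delta=K^{-2},\qquad u=(1-\delta,\delta,0,\dots,0),\qquad a=n^{-1/(1-\delta)},\qquad b=1-a.$$
All functions in this subsection depend only on $(w_1,w_2)$. We identify $w$ with this point of the Euclidean plane and put $m=1-w_1-w_2$. Variances of gradients can then be computed from the three masses $(w_1,w_2,m)$.

The inequality $D(u|w)\le D(u|\bar w)$ implies $w_1\ge a$. Trajectories therefore stay in the triangle
$$\mathcal T=\{w_1\ge a,\ w_2\ge0,\ m\ge0\}.$$
The point $u$ lies on the side $m=0$. On the other two sides, we use the segments
$$\Gamma_1=\{w_2=0,\ 0\le m\le b\},\qquad\Gamma_2=\{w_1=a,\ 0\le w_2\le3b/4\},$$
and write $\Gamma=\Gamma_1\cup\Gamma_2$. The affine functions
$$\lambda_1=1-\frac{w_2}\delta,\qquad\lambda_2=\frac{1-\delta-w_1}{b-\delta}$$
vanish at $u$ and are at most one on $\mathcal T$. Moreover, $\lambda_j=1$ on $\Gamma_j$.

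For $0\le z<\beta\le1$, define
$$\Theta_\beta(z)=\cosh\Big(2K\sqrt\beta\,\arcsin\sqrt{z/\beta}\Big).$$
Its power series $1+2K^2z+\cdots$ has non-negative coefficients, and
$$\frac{z(\beta-z)}\beta\,\Theta_\beta'(z)^2=K^2\big(\Theta_\beta(z)^2-1\big).\tag{8}$$
Put
$$A=\Theta_1(b),\qquad B=b\,\Theta_1'(b),\qquad\mu=\tfrac12\big(B-A-\delta B/b\big).$$
By (8), $(a/b)B^2=K^2(A^2-1)$. For large $K$, it follows that $B-A\ge1$ and $A\le\mu\le CKA$. Our function is
$$N=\lambda_1+2K^2m+\int_0^b(m-z\lambda_1)_+\Theta_1''(z)\,dz+\mu\int_0^{3b/4}\big((b-z)\lambda_2-m\big)_+\Theta_b''(z)\,dz.\tag{9}$$
It is convex and positively homogeneous in $w-u$. It is continuously differentiable away from $u$, since there each affine expression under an integral vanishes for at most one $z$.

**Lemma 9.** *For large $K$, the following hold.*

1. *$N=\Theta_1(m)$ on $\Gamma_1$ and $N=A+\mu(\Theta_b(w_2)-1)$ on $\Gamma_2$. Also, $|\nabla N|\le CK^5N$ on $\Gamma$.*
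2. *If $w=u+\lambda(\gamma-u)$ with $\gamma\in\Gamma$ and $0<\lambda\le1$, then $\operatorname{Var}[\nabla N(w)|w]\ge K^2(N(w)^2-1)$.*
3. *If $w\in\mathcal T$ and $N(w)\le1-\delta$, then $w_2\ge\delta^2$ and $w_1\ge1-3\delta$.*

*Proof.* **Part 1.** On $\Gamma_1$ we have $b\lambda_2\le m$, so the last integral in (9) vanishes. Taylor's formula gives $N=\Theta_1(m)$.

On $\Gamma_2$ we have $m-z\lambda_1\ge0$ for all $z\in[0,b]$. The first three terms of (9) then sum to
$$(A-B)\lambda_1+Bm/b,\tag{10}$$
which equals $A+2K^2\mu w_2$ there. The last term equals $\mu(\Theta_b(w_2)-1-2K^2w_2)$, and the formula follows.

Since $\sinh x\le x\cosh x$ and $\mu\le CKA$, the derivative of $N$ along either segment is at most $CK^3N$ in absolute value. Also $\nabla N\cdot(w-u)=N$, and $u$ is at distance at least $\delta$ from the lines containing the segments. This gives the gradient bound.

**Part 2.** On $\Gamma_1$, the claim holds with equality by (8). On $\Gamma_2$, split the variance between the first mass and the other two:
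$$\operatorname{Var}[\nabla N|w]=\frac{w_2(b-w_2)}b\,\mu^2\Theta_b'(w_2)^2+\frac ab\big(\nabla N\cdot(w-e_1)\big)^2.$$
By (8), the first term is $K^2(N-A)(N-A+2\mu)\ge K^2(N^2-A^2)$.

In the direction $e_1-u$, the function $\lambda_1$ has derivative one, $m$ is constant and $\lambda_2$ decreases. By (10), this gives $\nabla N\cdot(e_1-u)\le A-B$. Hence $\nabla N\cdot(w-e_1)\ge N-A+B\ge B$, and the second term is at least $K^2(A^2-1)$. The claim therefore holds on $\Gamma$.

The gradient is constant along rays from $u$, and the variance is concave in the measure. Since $N(\gamma)\ge1$,
$$\operatorname{Var}[\nabla N(w)|w]\ge\lambda K^2\big(N(\gamma)^2-1\big)\ge K^2\big(\lambda^2N(\gamma)^2-1\big).$$

**Part 3.** The function $N$ is bounded below by (10). Hence $\lambda_1\ge-1$, that is, $w_2\le2\delta$. It is also bounded below by $\lambda_1+2K^2m$. Hence $m\le\delta$ and $\lambda_1\le1-\delta$. ∎

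The ray from $u$ through $\bar w$ meets $\Gamma_2$ at a point with $w_2=1/n+o(1)$. Part 1 therefore gives
$$N_0:=N(\bar w)=e^{(\ell_n+o(1))K}.$$
We next remove the singularity at $u$ without increasing this exponent.

**Lemma 10.** *For large $K$, there is a convex $F\ge0$ on $\mathbb R^n$ with $F(u)=0$ and $F(\bar w)\le N_0$, whose gradient has Lipschitz constant at most $e^{(\ell_n+o(1))K}$. If $w\in\Delta^n$ satisfies*
$$F(w)\le F(\bar w)\qquad\text{and}\qquad K^{-3/2}\le D(u|w)\le D(u|\bar w),\tag{11}$$
*then, at $w$,*
$$F\ge1-2\delta,\qquad\nabla F\cdot(w-u)\le(1+\delta)F,\qquad\operatorname{Var}[\nabla F|w]\ge(1-\delta)K^2(F^2-1).\tag{12}$$

*Proof.* Put $\omega=e^{-\sqrt K}$ and $\tau=\omega^2/(2N_0)$. Let $F=\sqrt{1-\delta}\,M$, where $M$ is the Moreau envelope
$$M(w)=\min_{w'}\Big\{N(w')_++\frac{|w-w'|^2}{2\tau}\Big\}.$$
Then $0\le M\le N_+$, and $\nabla M$ is $1/\tau$-Lipschitz. This proves the first sentence.

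Let $w$ satisfy (11), and let $w'$ attain the minimum. Then $g=\nabla M(w)=(w-w')/\tau$ is a subgradient of $N_+$ at $w'$. Since $M(w)\le N_0$, we have $N(w')\le N_0$ and $|w-w'|\le\omega$. Also $w\in\mathcal T$. Finally, $|w-u|\ge\delta/2$, because otherwise $D(u|w)=O(\delta)$.

The half-plane $m\ge0$ is the union of two cones with apex $u$. One lies over $\Gamma$, and the other lies over the rest of the side $w_1=a$. Let $\gamma^*$ be the far endpoint of $\Gamma_2$. By Lemma 9(1), $N(\gamma^*)\ge e^{cK}N_0$. The tangent function of $N$ at $\gamma^*$ is at least $N(\gamma^*)$ on the rest of that side. If $w'$ were within $\omega$ of the second cone, convexity would give
$$N(w')\ge N(\gamma^*)(c\delta-CK^5\omega)>N_0,$$
which is impossible.

Hence $w'$ either lies in the cone over $\Gamma$, or has $m<0$ and lies within $\omega$ of the ray from $u$ through $e_1$. In the latter region, both integrals in (9) vanish and $\nabla N=\nabla N(e_1)$. In both cases $N(w')>0$, so $g=\nabla N(w')$.

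Since $\lambda_j(w')\le1+\omega/\delta$, there is a point $\tilde w=u+\lambda(\gamma-u)$, with $\gamma\in\Gamma$ and $c\delta\le\lambda\le1$, such that
$$g=\nabla N(\tilde w),\qquad|\tilde w-w|\le CK^2\omega,\qquad|g|\le CK^7N(\tilde w).$$
By homogeneity, $N(\tilde w)=g\cdot(\tilde w-u)$ and $M(w)=g\cdot(w'-u)+\frac12g\cdot(w-w')$. Thus both $M(w)$ and $g\cdot(w-u)$ equal $(1+O(K^9\omega))N(\tilde w)$. Similarly,
$$\operatorname{Var}[g|w]=\operatorname{Var}[g|\tilde w]+O(K^{16}\omega)N(\tilde w)^2.$$
These relative errors are $o(\delta)$, which gives the second inequality of (12). Lemma 9(2) gives $\operatorname{Var}[g|w]\ge K^2((1-\delta)M^2-1)$, and hence the third.

If $N(\tilde w)\le1-\delta$, then Lemma 9(3) would give $D(u|w)=O(\delta\log(1/\delta))$, contrary to (11). This proves the first inequality. ∎

*Proof of the lower bound in Theorem 1.* Fix $\epsilon>0$ and put
$$K=\frac{\log T}{\ell_n+\epsilon},\qquad S=\log n-\frac{\ell_n+\epsilon}K.\tag{13}$$
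Run the flow of $F$ from $\bar w$. As long as $D_t\ge K^{-3/2}$, condition (11) holds, and (12) gives
$$(F-1)_+\le\frac{-\dot F}{(1-\delta)K^2(1+F)}.$$
Integrating, and using $-\dot D_t\le(1+\delta)F$,
$$D_0-D_t\le(1+\delta)\left(t+\frac{\log(1+N_0)}{(1-\delta)K^2}\right)=(1+\delta)t+\frac{\ell_n+o(1)}K.$$
Since $D_0=\log n-o(1/K)$, this keeps $D_t\ge\epsilon/(2K)>K^{-3/2}$ for $t\le S$. By continuity, (11) holds throughout $[0,S]$. In particular, $F(w^S)\ge1-2\delta$.

Now take $f=(S/T)F$. The Lipschitz constant of $\nabla f$ is at most $T^{-c}$ for some $c=c(n,\epsilon)>0$, and $\nabla f(u)=0$. Thus $f\in\mathcal F_1$ for large $T$. Its flow at time $T$ is the flow of $F$ at time $S$, so
$$T\phi_T\ge S(1-2\delta)=\log n-\frac{(\ell_n+\epsilon)^2+o(1)}{\log T}.$$
Since $\epsilon$ was arbitrary, the theorem follows. ∎

## 6. Extension: Other Mirror Maps

Let $\mathcal C\subset\mathbb R^{\mathsf d}$ be compact and convex with non-empty interior. Let $h$ be continuous on $\mathcal C$, and $C^3$ with positive definite Hessian in the interior. Assume that $|\nabla h|\to\infty$ at the boundary. The mirror flow and the Bregman divergence are
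$$\frac d{dt}\nabla h(x^t)=-\nabla f(x^t),\qquad D_h(u|x)=h(u)-h(x)-\nabla h(x)\cdot(u-x).$$

**Theorem 11.** *If $\mathsf d\ge2$, then for every interior $x^0$ and every $T>0$,*
$$\sup_f\Big(f(x^T)-\min_{\mathcal C}f\Big)=\frac1T\max_{u\in\mathcal C}D_h(u|x^0),$$
*where the supremum is over convex functions with Lipschitz gradient.*

*Proof.* Equation (3) holds with $V_t=\nabla f^\top(\nabla^2h)^{-1}\nabla f$, which gives the classical upper bound.

Let $u$ be interior. Applying convexity on a small ball about $u$ gives $D_h(u|x)\ge c|\nabla h(x)|-C$. The sublevel sets of $D_h(u|\cdot)$ are therefore compact subsets of the interior, and on them $V_t\ge c|\nabla f|^2$. With $\xi(r)=(v-u)\cdot\nabla h(v_r)$, we again have $\frac d{dr}D_h(u|v_r)=r\xi'(r)>0$. Together with (3), these are the only properties of the geometry used in Proposition 8. That proposition thus holds with $s(\xi(1)-\xi(s))$ on the right of (6).

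The convex function $D_h(\cdot|x^0)$ attains its maximum $R$ at a boundary point $u^*$. Let interior points $u$ tend to $u^*$. Along the segment from $u$ to $u^*$, the function $D_h(u|\cdot)$ increases from zero to infinity. Slightly perturbing a point of this segment, we can choose admissible points $v\to u^*$ with $D_h(u|v)\to R$. By continuity and convexity of $h$,
$$\xi(1)=D_h(u|v)+h(v)-h(u)\to R,\qquad\xi(s)\le\frac{h(v)-h(v_s)}{1-s}\to0.$$
The supremum is therefore at least $sR/T$ for every $s<1$. ∎

The theorem covers the Tsallis maps $-\sum_iw_i^\alpha$, $0<\alpha<1$, on $\Delta^n$ with $n\ge3$. It also covers the negative von Neumann entropy on density matrices of size at least two.

## 7. Application: Setting Small Weights to Zero

The implementation of Chok and Vasil (2025) permanently removes a weight once it falls to $\varepsilon=10^{-10}$. Proposition 8 determines how large the optimal value of such a weight can be.

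**Corollary 12.** *Let $n\ge3$ and $0<\varepsilon<1/n$. Consider all $f\in\mathcal F$ with a unique minimizer $u$ on $\Delta^n$, and all indices $i$ for which the flow (1) from $\bar w$ has $w_i^t\le\varepsilon$ at some time. Then*
$$\sup u_i=\frac{\log\big(n(1-\varepsilon)\big)}{\log\big((1-\varepsilon)/\varepsilon\big)}.$$

*Proof.* At a time when $w_i^t=\varepsilon$, every other weight is at most $1-\varepsilon$. Then $D_t\le D_0$ gives
$$u_i\log\frac1\varepsilon+(1-u_i)\log\frac1{1-\varepsilon}\le\log n,$$
which is the upper bound.

Conversely, let $u=(1-\theta,\theta,0,\dots,0)$ with $\theta>0$ below the stated value. The point $(1-\varepsilon,\varepsilon,0,\dots,0)$ then has $D(u|\cdot)<D(u|\bar w)$. Apply Proposition 8 to a nearby admissible $v$ with $v_2<\varepsilon$, taking $s$ close to one. ∎

For $n=5000$ and $\varepsilon=10^{-10}$, the supremum is about $0.37$. A weight can thus cross the threshold even though it carries more than a third of the optimal mass. This is a worst case over $\mathcal F$ and makes no claim about typical instances.

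## 8. Conclusion

For $n\ge3$, the constant in the $\log(n)/T$ guarantee of the Cauchy-Simplex flow cannot be lowered. On normalized smooth functions, the guarantee improves by exactly $(\ell_n^2+o(1))/(T\log T)$. The same holds, after scaling by the learning rate, for both discretizations in the stated ranges of $\eta$. The hard instances have a minimizer that is close to a vertex but has a small second weight.

Our expansions are for fixed $n$ and large $T$, and the hard function depends on $T$. We have not determined the exact worst case of the discrete schemes at a finite horizon, or the worst case over quadratic objectives.

## Appendix A. Proof of Theorem 2

Write $r^t=g^t-(w^t\cdot g^t)\mathbf 1$, and keep the notation $\phi_t,D_t,J_t,V_t$.

### A.1 Progress Bound

Every $f\in\mathcal F_1$ satisfies (Nesterov, 2018, Theorem 2.1.5)
$$\tfrac12\|\nabla f(v)-\nabla f(w)\|_\infty^2\le f(v)-f(w)-\nabla f(w)\cdot(v-w)\le\tfrac12\|v-w\|_1^2.\tag{14}$$
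For $0\le s\le\eta$, let $\pi^s=w^t$ for CS, and let $\pi^s\propto w^te^{-sg^t}$ for EGD. For every vector $y$,
$$y\cdot(w^t-w^{t+1})=\int_0^\eta\operatorname{Cov}[y,g^t|\pi^s]\,ds.\tag{15}$$
Apply the left side of (14) with $v=w^t$ and $w=w^{t+1}$. Using $\operatorname{Var}[y|\pi^s]\le\|y\|_\infty^2$ and $\eta\le1$, we get
$$\phi_t-\phi_{t+1}\ge\frac12\int_0^\eta\Big(\operatorname{Var}[g^t|\pi^s]+\operatorname{Var}[g^{t+1}|\pi^s]\Big)ds\ge0.\tag{16}$$
This is an analogue of the two-gradient decrease inequality used in the Euclidean setting by Teboulle and Vaisbourd (2023).

Join consecutive iterates by a segment for CS, and by the curve $\pi^s$ for EGD. If $\|r^t\|_\infty\le\rho$ with $\rho$ small, all weights change by factors $1+O(\rho)$ along this piece. So do the variances of fixed vectors. The length of the piece, which bounds $\|w^{t+1}-w^t\|_1$, is then $(1+O(\rho))\eta\sqrt{V_t}$.

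### A.2 Decreasing Relative Entropy

Put $G(x)=\eta x-\eta^2x^2$ for CS and $G(x)=\eta x$ for EGD. In both cases $G'\ge\eta/3$ on $[0,2]$, and $0\le\phi_t\le J_t\le2$.

Let $z_t=\|g^t-\nabla f(u)\|_\infty$. By (14) and the optimality of $u$,
$$\phi_t\ge z_t^2/2,\qquad J_t\ge\phi_t+z_t^2/2.\tag{17}$$
Since $\nabla f(u)$ is constant on the support of $u$, we also have $\operatorname{Var}[g^t|u]\le z_t^2$.

For CS, we have $|\eta r_i^t|\le1/3$, where $\log(1-x)\ge-x-x^2$ holds. With $\eta\le1/6$, this gives
$$D_t-D_{t+1}\ge G(J_t)-\eta^2z_t^2\ge G(\phi_t).$$
For EGD, the identity $D_t-D_{t+1}=\eta g^t\cdot(w^{t+1}-u)+D(w^{t+1}|w^t)$ and (14) give
$$D_t-D_{t+1}\ge\eta\phi_{t+1}+D(w^{t+1}|w^t)-\tfrac12\|w^{t+1}-w^t\|_1^2.$$
Both schemes therefore satisfy
$$D_t-D_{t+1}\ge G(\phi_{t+1})+\sigma_t,\qquad\sigma_t\ge0.\tag{18}$$
For CS, (16) allows $\sigma_t=\eta^2V_t/6$. For EGD, $\sigma_t$ is the gap in Pinsker's inequality, which vanishes only when $w^{t+1}=w^t$. In either case, by compactness, $\sigma_0\to0$ forces $r^0\to0$.

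### A.3 The Upper Bound

Take a sequence $T\to\infty$ and functions in $\mathcal F_1$ with $E=\log n-\eta T\phi_T\le C/\log T$. Summing (18) shows that $\phi_T=O(1/T)$, and then that
$$H(u)+D_T+\sigma_0+\sum_{t=1}^T\big(G(\phi_t)-G(\phi_T)\big)\le E':=E+C/T.\tag{19}$$
Hence $r^0\to0$ and $\phi_0\le\|r^0\|_\infty\to0$. By (17), $\|g^t-g^0\|_\infty\le2\sqrt{2\phi_0}$ for all $t$. It follows that $\sup_t\|r^t\|_\infty\to0$.

Summation by parts and (16) now bound the sum in (19) from below by
$$(1-o(1))\,\eta\sum_{t=1}^{T-1}t(\phi_t-\phi_{t+1})\ge(1-o(1))\,\eta^2\sum_{t=1}^{T-1}\big(t-\tfrac12\big)V_t.$$
The first step has length $o(1)$. By Cauchy–Schwarz, the interpolated path has total length at most $\sqrt{E'\log T}+o(1)$, and its length after $t_1=\lceil T/\log T\rceil$ is $o(1)$.

As in Section 4.2, we may assume that $u$, $w^T$ and $w^{t_1}$ tend to $e_1$. For $t\le t_1$, (18) gives
$$\log n\ge D_t\ge(T-t)G(\phi_T)\ge\log n-o(1).$$
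Between iterates, the relative entropy changes by $o(1)$. Lemma 7 now gives $\liminf E\log T\ge\ell_n^2$.

### A.4 The Lower Bound

Take $K$ and $S$ from (13), and $F$ from Lemma 10. Put $\kappa=S/T$ and $f=\kappa F/\eta$. For some $c>0$, the number $\rho=T^{-c}$ bounds both $\|\nabla f\|_\infty$ on $\Delta^n$ and the Lipschitz constant of $\nabla f$. Applying (14) to $f/\rho$ at $u$ gives $\|\nabla f\|_\infty^2\le2\rho f$.

For both schemes, $\log(w_i^{t+1}/w_i^t)=-\eta r_i^t+O(\eta^2\|g^t\|_\infty^2)$. Since $J_t\ge f(w^t)$, it follows that
$$D_t-D_{t+1}=(1+O(\rho))\,\kappa\,\nabla F(w^t)\cdot(w^t-u)\ge0.$$
Write $F_t=F(w^t)$. The right side of (14) for $f/\rho$, together with (15) and the length bound, gives
$$F_t-F_{t+1}\ge(1-O(\rho))\,\kappa\operatorname{Var}[\nabla F(w^t)|w^t].$$
Whenever $w^t$ satisfies (11), we deduce from (12) that
$$\kappa(F_t-1)_+\le\frac{1+o(1)}{K^2}\,\frac{F_t-F_{t+1}}{1+F_t}\le\frac{1+o(1)}{K^2}\log\frac{1+F_t}{1+F_{t+1}}.$$
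Suppose that $w^0,\dots,w^{t-1}$ satisfy (11) and that $t\le T$. Summing, and using $\rho=o(\delta)$,
$$D_0-D_t\le(1+2\delta)S+\frac{\ell_n+o(1)}K.$$
Thus $D_t\ge\epsilon/(2K)$, and $w^t$ satisfies (11) too. By induction, $F_T\ge1-2\delta$. Therefore
$$\eta T\phi_T\ge S(1-2\delta)=\log n-\frac{(\ell_n+\epsilon)^2+o(1)}{\log T}.$$
Since $\epsilon$ was arbitrary, the theorem follows. ∎

## References

J. M. Aguirre and D. M. Ostrovskii. Entropy-smooth convex optimization cannot be accelerated. arXiv:2607.27476, 2026.

E. Akin. *The Geometry of Population Genetics*. Springer, 1979.

F. Alvarez, J. Bolte, and O. Brahic. Hessian Riemannian gradient flows in convex programming. *SIAM Journal on Control and Optimization*, 43, 2004.

H. H. Bauschke, J. Bolte, and M. Teboulle. A descent lemma beyond Lipschitz gradient continuity: first-order methods revisited and applications. *Mathematics of Operations Research*, 42, 2017.

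J. Bolte and E. Pauwels. Curiosities and counterexamples in smooth convex optimization. *Mathematical Programming*, 195, 2022.

I. M. Bomze, P. Mertikopoulos, W. Schachinger, and M. Staudigl. Hessian barrier algorithms for linearly constrained optimization problems. *SIAM Journal on Optimization*, 29, 2019.

J. Chok and G. M. Vasil. Optimization over a probability simplex. *Journal of Machine Learning Research*, 26, 2025. arXiv:2305.09046.

A. Daniilidis, O. Ley, and S. Sabourau. Asymptotic behaviour of self-contracted planar curves and gradient orbits of convex functions. *Journal de Mathématiques Pures et Appliquées*, 94, 2010.

R.-A. Dragomir. *Bregman Gradient Methods for Relatively-Smooth Optimization*. PhD thesis, Université Toulouse 1 Capitole, 2021.

R.-A. Dragomir, A. B. Taylor, A. d'Aspremont, and J. Bolte. Optimal complexity and certification of Bregman first-order methods. *Mathematical Programming*, 194, 2022.

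Y. Drori and M. Teboulle. Performance of first-order methods for smooth convex minimization: a novel approach. *Mathematical Programming*, 145, 2014.

S. Karlin and W. J. Studden. *Tchebycheff Systems: With Applications in Analysis and Statistics*. Interscience, 1966.

J. Kivinen and M. K. Warmuth. Exponentiated gradient versus gradient descent for linear predictors. *Information and Computation*, 132, 1997.

H. Lu, R. M. Freund, and Y. Nesterov. Relatively smooth convex optimization by first-order methods, and applications. *SIAM Journal on Optimization*, 28, 2018.

Y. Nesterov. *Lectures on Convex Optimization*. Springer, second edition, 2018.

M. Teboulle and Y. Vaisbourd. An elementary approach to tight worst case complexity analysis of gradient based methods. *Mathematical Programming*, 201, 2023.

J. Weed. An explicit analysis of the entropic penalty in linear programming. In *Conference on Learning Theory*, 2018.
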